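\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\Dg}{\mathcal{D}}
\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\tz}{\tilde z}

\title{From Cycles to Reversible Edges:\\ Identifying Macro Causal Effects Beyond the Do-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
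\maketitle

\begin{abstract}
Grouping the variables of an acyclic causal model into clusters can create directed cycles. The known calculi for such cluster graphs are complete one rule at a time, but they do not determine which macro causal effects are identifiable. We give a necessary and sufficient graphical criterion, decidable in polynomial time, for positive distributions and clusters of unspecified or sufficiently large size. A closure rule marks some directed edges as \emph{reversible}. An effect is identifiable exactly when it has no hedge and no proper causal path from treatment to outcome starts with a reversible edge. The criterion covers every cluster graph whose latent confounders act within clusters. It also allows confounding between clusters, under one condition on the part of the graph that contains the treatment. Without that condition the criterion remains necessary and our algorithm remains sound. The proof rests on a uniqueness theorem for factorizations of one distribution along different causal orders, and it uses no faithfulness assumption. It follows that feedback between clusters is a much weaker obstacle than confounding. On a directed cycle of three clusters every macro effect is identifiable, although the cluster-level do-calculus fails and a published criterion declares non-identifiability.
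\end{abstract}

\section{Introduction}

A causal effect is identifiable when it is determined by the observational distribution and the available structural knowledge \cite{Pearl}. If that knowledge is a full causal diagram, the problem is solved, even with latent variables. The algorithm of Tian and Pearl \cite{TP} identifies every identifiable effect, and it fails exactly when the diagram contains a hedge \cite{SP,HV}. A full diagram is rarely available in high dimensions.

Cluster DAGs \cite{ARTB} require only the relations between groups of variables. When the cluster graph is acyclic, the classical theory carries over. An arbitrary grouping, however, produces cycles. Ferreira and Assaad \cite{FA1} and Yvernes et al.\ \cite{YDRCG} extended the do-calculus to this case. The L2C framework of Li \cite{L2C}, which is our starting point, proposes to learn clusters from local patterns and then to answer macro queries with such a calculus. These works assert \emph{atomic} completeness: when a rule does not apply to the cluster graph, it does not apply to some compatible diagram. Global completeness is posed as a goal in \cite{YDRCG}.

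Atomic completeness does not say which effects are identifiable. To refute identifiability one needs two models with the \emph{same} distribution, and their diagrams may order the variables in unrelated ways. The existing graphical criterion treats all clusters on a common cycle as confounded \cite{FA1}. We show that this is too pessimistic, and we determine which edges are ambiguous. There are three contributions.

1) We define reversible edges by a closure rule that starts from the cycles of length two. We prove that all factorizations of a positive distribution over a cluster graph agree on what happens when the other edges are cut (Theorem~\ref{thm:cut}). This yields a polynomial-time identification algorithm that is sound for arbitrary cycles, latent confounders and cluster sizes (Theorems~\ref{thm:sound} and~\ref{thm:time}).

2) We prove a converse: each reversible edge can be turned around, using auxiliary variables, without changing the distribution. Hedges and reversible first edges are then the only obstructions to identification (Theorem~\ref{thm:main}). This settles the problem for all cluster graphs without bidirected edges, and for all graphs and queries that satisfy Assumption~\ref{ass:pure}. We do not obtain a complete criterion outside that assumption.

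3) We show that the cluster-level do-calculus is not globally complete, and that the non-identifiability criterion of \cite[Theorem~5]{FA1} is false for positive distributions (Theorem~\ref{thm:calculus}). In the smallest example the effect is obtained from the Perron eigenvector of a matrix of cluster-level probabilities.

\section{Related Work}

Three lines of work bear on our results.

\textbf{Identification from Causal Diagrams.} We use the factors $Q[\cdot]$ of \cite{TP} and the hedge theorem of \cite{SP,HV}. Our algorithm has the same recursive form as theirs, with a new factorization step. Forr\'e and Mooij \cite{FM} adapted that recursion to models with micro-level feedback by merging every strongly connected component. We merge only along reversible edges. The cut law defined below is an edge intervention distribution in the sense of \cite{ST}. We study it through the interaction expansion familiar from the Hammersley--Clifford theorem \cite{Besag}.

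\textbf{Identification from Collections of Diagrams.} Perkovi\'c \cite{Perkovic} showed that an effect is identifiable in a maximally oriented partially directed acyclic graph exactly when no proper possibly causal path starts with an undirected edge. Our criterion has a similar form. The diagrams compatible with a cluster graph need not be Markov equivalent, however, and our ambiguous edges are not marked in the input. The distinction between identifiability over a collection and the existence of a common derivation is made in \cite{YDCG}. Limits of the do-calculus in another identification problem are studied in \cite{KNK}.

\textbf{Cluster Level Causal Inference.} Anand et al.\ \cite{ARTB} solved the acyclic case. For cyclic cluster graphs, \cite{FA1,YDRCG} give atomically complete calculi, and \cite{FA2} treats micro-models that are themselves cyclic. The works \cite{THK,NOTK} ask when clustering a \emph{known} diagram preserves identifiability. Here only the cluster graph is known, and the micro-model is acyclic.

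To our knowledge, no earlier work characterizes identifiability for all cyclic cluster graphs, even in the absence of latent variables.

\section{Preliminaries}

\subsection{Notation}

Micro-variables are uppercase letters, clusters are lowercase letters or numerals, and sets are bold. A mixed graph has directed and bidirected edges. Its subgraph induced by $\bs T$ is $\G[\bs T]$. A \emph{district} is a connected component of the bidirected edges. We write $\An_{\bs T}(\bs A)$ for the set of ancestors of $\bs A$ in $\G[\bs T]$, including $\bs A$, and we omit the subscript for the whole graph. For disjoint nonempty vertex sets $\bs X$ and $\bs Y$, we always write
\[
\bs D=\text{the set of ancestors of $\bs Y$ after $\bs X$ is deleted.}
\]
A \emph{proper causal path} is a directed path from $\bs X$ to $\bs Y$ that meets $\bs X$ only at its start. The first edges of these paths are the edges from $\bs X$ into $\bs D$.

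\subsection{Micro-Level Graphs}

A \emph{model} is an acyclic structural causal model \cite{Pearl} with independent exogenous variables and a finite set $\bs V$ of observed variables, each with a finite range. Its diagram is an acyclic directed mixed graph (ADMG), in which $U\leftrightarrow V$ means that $U$ and $V$ share an exogenous variable. We write $z=(z_V)_{V\in\bs V}$ for an assignment of values. As in \cite{Pearl,FA1}, every model satisfies the following.

\begin{assumption}[Positivity]
$P(z)>0$ for every assignment $z$.
\end{assumption}

For $\bs S\subseteq\bs V$, let $Q[\bs S](z)=P(z_{\bs S}\mid do(z_{\bs V\setminus\bs S}))$, with $Q[\emptyset]=1$. This is the probability that the structural equations of all variables in $\bs S$ hold at $z$. The following facts are standard \cite{TP}.
\begin{enumerate}
\item[(Q1)] $Q[\bs S]\ge P>0$, and $Q[\bs S]$ depends only on the variables in $\bs S$ and their parents.
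\item[(Q2)] If $\bs R\subseteq\bs S$ has no parent in $\bs S\setminus\bs R$, then $Q[\bs R]=\sum_{z_{\bs S\setminus\bs R}}Q[\bs S]$.
\item[(Q3)] If no bidirected edge joins the disjoint sets $\bs R$ and $\bs S$, then $Q[\bs R\cup\bs S]=Q[\bs R]\,Q[\bs S]$.
\end{enumerate}

\begin{definition}[Hedge]
\label{def:hedge}
A \emph{hedge} for $(\bs X,\bs Y)$ in a mixed graph is a pair of nonempty sets $\bs A\subseteq\bs T$ such that each induces a subgraph with a single district, $\bs A\subseteq\bs D$, $\bs T\cap\bs X\ne\emptyset$, and $\An_{\bs T}(\bs A)=\bs T$.
\end{definition}

Keep, at each vertex of $\bs T\setminus\bs A$, the first edge of a shortest directed path to $\bs A$ in $\G[\bs T]$, and discard the other directed edges. This gives a hedge in the sense of \cite{SP}, with root set $\bs A$.

\begin{theorem}[\cite{SP,HV}]
\label{thm:hedge}
If an ADMG contains a hedge for $(\bs X,\bs Y)$, then two models with that diagram have the same positive observational distribution and different values of $P(\bs y\mid do(\bs x))$.
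\end{theorem}

\subsection{Macro-Level Abstraction}

\begin{definition}[Cluster DAG]
A \emph{C-DAG} $\G$ is a mixed graph on a finite set $\bs C$ of clusters, with edges between distinct clusters. Directed cycles are allowed, including the 2-cycle $i\rightleftarrows j$. A model whose variables are partitioned into nonempty groups indexed by $\bs C$ is \emph{compatible} with $\G$ if every edge of its diagram between two groups corresponds to an edge of $\G$.
\end{definition}

As in \cite{ARTB}, nothing is assumed about causation or latent confounding inside a cluster. We identify a set of clusters with the set of variables it contains.

\begin{definition}[Identifiable macro effect]
\label{def:id}
Let $\bs X,\bs Y\subseteq\bs C$ be disjoint and nonempty. The effect $P(\bs y\mid do(\bs x))$ is \emph{identifiable} in $\G$ if it is the same in any two compatible models that have the same clustered variables and the same observational distribution.
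\end{definition}

This is the notion of \cite[Definition~5]{FA1} with unspecified cluster sizes. Prescribed sizes are addressed in Theorem~\ref{thm:main}.

\textit{Remark (padding).} One may also require every edge of $\G$ to be realized by some micro-edge. This does not change Definition~\ref{def:id}. Given two models, add to both, for each edge of $\G$, a new pair of binary variables joined by that edge and independent of everything else. Clusters can also be enlarged by independent coins. Neither operation affects the distribution of the old variables under any intervention. We may therefore leave edges unused and clusters empty when constructing counterexamples.

\section{Method}

The method has three stages. It finds the reversible edges, factorizes the distribution into blocks, and isolates the blocks needed for the query. Algorithm~\ref{alg} combines them.

\subsection{Reversible Edges}

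Let $\Dg$ be a directed graph, possibly with cycles. The \emph{family} $F_i$ consists of the node $i$ and its parents.

\begin{definition}[Heads and reversible edges]
\label{def:heads}
The \emph{head sets} of $\Dg$ are the smallest sets $H_i$, with $i\in H_i\subseteq F_i$, such that for all nodes $i,j,u,w$,
\begin{equation}
\label{eq:rule}
u\in H_i\cap F_j\ \text{ and }\ w\in H_j\cap F_i\quad\Longrightarrow\quad w\in H_i .
\end{equation}
An edge $w\to i$ is \emph{reversible} if $w\in H_i$. The reversible edges of a C-DAG are those of its directed part.
\end{definition}

The head sets are computed by starting from $H_i=\{i\}$ and applying \eqref{eq:rule} until nothing changes. Both edges of a 2-cycle are reversible, by taking $u=i$ and $w=j$. If there is no 2-cycle, no edge is reversible. Informally, $w\in H_i$ means that cluster $w$ can imitate any mechanism available to cluster $i$. Lemma~\ref{lem:emulate} makes this precise.

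\begin{lemma}
\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(a)] Every reversible edge lies on a directed cycle of reversible edges.
\item[(b)] Let $\varphi$ map the nodes of $\Dg$ to those of $\Dg'$, sending each edge to an edge or to a single node. Then $\varphi$ sends each reversible edge to a reversible edge or to a single node.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show, by induction on the order of insertion, that $i$ reaches every $w\in H_i$ along reversible edges. Suppose that $w$ is inserted by \eqref{eq:rule}. By induction $i$ reaches $u$ and $j$ reaches $w$. Exchanging the roles in \eqref{eq:rule} gives $u\in H_j$, so $u=j$ or $u\to j$ is reversible.

(b) We have $\varphi(F_i)\subseteq F'_{\varphi(i)}$. Hence the sets $\{w\in F_i:\varphi(w)\in H'_{\varphi(i)}\}$ satisfy \eqref{eq:rule}. They contain $i$, so by minimality they contain $H_i$.
\end{proof}

\subsection{Block Factorization}

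\begin{definition}[Factorization and cut law]
\label{def:cut}
Let $P$ be a positive distribution on $\bs V$, and assign each variable $V$ to a node $c(V)$ of $\Dg$. A \emph{$\Dg$-factorization} of $P$ is an order on $\bs V$ together with probability kernels $p_V$ such that $P=\prod_V p_V$, where $p_V$ conditions only on earlier variables $U$ with $c(U)\in F_{c(V)}$.

Its \emph{cut law} $K(z;\tz)$ is the same product, evaluated on two assignments. In $p_V$, the value of a variable $U$ is taken to be $z_U$ if $c(U)\in H_{c(V)}$, and $\tz_U$ otherwise.
\end{definition}

For fixed $\tz$, the cut law is a positive probability distribution in $z$. It describes an experiment in which all irreversible edges transmit the values $\tz$. Note that $K(z;z)=P(z)$.

To accommodate bidirected edges we group clusters as follows.

\begin{definition}[Cells and blocks]
\label{def:block}
Let $\bs T\subseteq\bs C$. A \emph{cell} of $\bs T$ is a nonempty intersection of a district of $\G[\bs T]$ with a strongly connected component of $\G[\bs T]$. The \emph{cell graph} has an edge from one cell to another if they lie in the same strongly connected component and $\G$ has a directed edge from the first to the second. The \emph{blocks} of $\bs T$ are obtained from the districts of $\G[\bs T]$ by merging any two that are joined by a reversible edge of the cell graph. We call $\bs T$ \emph{indivisible} if it has exactly one block.
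\end{definition}

In an acyclic graph the blocks are the districts. In general, $Q[\bs B]$ is computed from $Q[\bs T]$, for a block $\bs B$ of $\bs T$, as follows. List the strongly connected components $\bs Z_1,\dots,\bs Z_r$ of $\G[\bs T]$ in topological order, and put $\bs T_l=\bs Z_1\cup\dots\cup\bs Z_l$. Compute each $Q[\bs T_l]$ by (Q2). For each assignment outside $\bs Z_l$, the ratio $Q[\bs T_l]/Q[\bs T_{l-1}]$ is a distribution on $\bs Z_l$. Choose \emph{any} factorization of it over the part of the cell graph inside $\bs Z_l$, and call its kernels $p_V$. Theorem~\ref{thm:sound} shows that
\begin{equation}
\label{eq:block}
Q[\bs B]=\prod_{V\in\bs B}p_V .
\end{equation}

\subsection{Macro-Level Causal Inference}

By (Q2), $P(\bs y\mid do(\bs x))=\sum_{z_{\bs D\setminus\bs Y}}Q[\bs D]$. We compute $Q[\bs D]$ by calling Algorithm~\ref{alg} with $\bs A=\bs D$, $\bs T=\bs C$ and $Q[\bs C]=P$. Whether the algorithm fails depends only on the graph and the query.

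\begin{algorithm}[htbp]
\caption{\textsc{Identify}$(\bs A,\bs T)$}
\label{alg}
\KwData{Sets of clusters $\emptyset\ne\bs A\subseteq\bs T$, and $Q[\bs T]$}
\KwResult{$Q[\bs A]$, or failure}
\If{$\bs A=\bs T$}{\Return $Q[\bs T]$\;}
\If{$\An_{\bs T}(\bs A)\ne\bs T$}{compute $Q[\An_{\bs T}(\bs A)]$ by (Q2)\;
\Return \textsc{Identify}$(\bs A,\An_{\bs T}(\bs A))$\;}
\If{$\bs T$ has more than one block}{compute $Q[\bs B]$ for each block $\bs B$ of $\bs T$ by \eqref{eq:block}\;
\Return the product of \textsc{Identify}$(\bs A\cap\bs B,\bs B)$ over the blocks that meet $\bs A$\;}
\If{$\bs A$ has more than one block}{\Return the product of \textsc{Identify}$(\bs B,\bs T)$ over the blocks $\bs B$ of $\bs A$\;}
stop and report failure at $(\bs A,\bs T)$\;
\end{algorithm}

The next condition is used only to prove that a failure is conclusive.

\begin{assumption}[Pure treatment blocks]
\label{ass:pure}
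Every block $\bs B$ of $\An(\bs Y)$ that meets $\bs X$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $\G[\bs B]$ has no bidirected edge;
\item[(b)] whenever $i\to j$ lies on a directed cycle of $\G[\bs B]$, the edge $i\leftrightarrow j$ is also present. In particular, this holds if $\G[\bs B]$ is acyclic.
\end{enumerate}
\end{assumption}

The other blocks are unrestricted, and so are cycles that pass through several blocks. The assumption holds for every query if $\G$ has no bidirected edges, if $\G$ is acyclic, or more generally if no bidirected edge has an endpoint on a directed cycle.

\section{Theoretical Analysis}

\subsection{Uniqueness of the Cut Law}

\begin{theorem}[Uniqueness of the cut law]
\label{thm:cut}
All $\Dg$-factorizations of a positive distribution have the same cut law. In particular, if no reversible edge joins a set $\bs B$ of nodes to its complement, then $\prod_{V:\,c(V)\in\bs B}p_V$ is the same for all of them.
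\end{theorem}

\begin{example}
\label{ex:perron}
Take the C-DAG $1\to2\to3\to1$, and let $z_i$ be the joint state of cluster $i$. By (Q1) and (Q3), every compatible model satisfies
\[
P(z_1,z_2,z_3)=A(z_1,z_2)\,B(z_2,z_3)\,\Gamma(z_3,z_1)
\]
with positive stochastic matrices $A,B,\Gamma$, where $A(z_1,z_2)=P(z_2\mid do(z_1))$. Fix a state $0$ in each cluster and form the observable matrices
\[
\hat A(z_1,z_2)=\frac{P(z_1,z_2,0)}{P(0,z_2,0)},\qquad
\hat B(z_2,z_3)=\frac{P(0,z_2,z_3)}{P(0,0,z_3)},\qquad
\hat\Gamma(z_3,z_1)=\frac{P(z_1,0,z_3)}{P(z_1,0,0)}.
\]
Put $\beta=A(0,\cdot)$. Substitution shows that $\hat B\hat\Gamma\hat A$ is a positive multiple of $\operatorname{diag}(\beta)\,B\Gamma A\,\operatorname{diag}(\beta)^{-1}$. Since $B\Gamma A$ is stochastic, $\beta$ is the right Perron eigenvector of $\hat B\hat\Gamma\hat A$, which is unique up to scale. Therefore
\[
P(z_2\mid do(z_1))=\frac{\hat A(z_1,z_2)\,\beta(z_2)}{\sum_{z_2'}\hat A(z_1,z_2')\,\beta(z_2')}.
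\]
This formula uses only the joint distribution of the three clusters.
\end{example}

For a general graph we compare two cut laws through the interaction terms of their log ratio. Rule \eqref{eq:rule} ensures that each term has only one possible partner to cancel it when $\tz=z$. We then go backward through the first order, and use the second order to show that the required partner is absent.

\begin{proof}
Fix a reference value $0$ for every variable. A real function of finitely many arguments has a unique expansion $f=\sum_J f_J$ over sets $J$ of arguments, where $f_J$ depends only on the arguments in $J$ and vanishes when any of them is $0$. This is M\"obius inversion. The function depends on an argument exactly when some nonzero term contains it.

Let $K$ and $K'$ be the cut laws of a first and a second factorization, and put $\Delta=\log K'-\log K$. Write $\Delta_{\bs O,\bs I}$ for the term of $\Delta$ with arguments $z_{\bs O}$ and $\tz_{\bs I}$.

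First, we describe the cancellations. Since $\Delta$ is a signed sum of logarithms of kernels, $\Delta_{\bs O,\bs I}\ne0$ implies that
\[
c(\bs O)\subseteq H_i\quad\text{and}\quad c(\bs I)\subseteq F_i\setminus H_i\qquad\text{for some node } i .
\]
Call such a pair $(\bs O,\bs I)$ admissible. Its two sets are disjoint. Suppose that $(\bs O,\bs I)$ and $(\bs O',\bs I')$ are admissible through $i$ and $j$, that they have the same union, and that $\bs O$ and $\bs O'$ are nonempty. The union is mapped by $c$ into $F_i\cap F_j$. For $U\in\bs O$ and $W\in\bs O'$, rule \eqref{eq:rule} gives $c(W)\in H_i$, so $W\in\bs O$. By symmetry $\bs O=\bs O'$. Thus each set of variables is the union of at most one admissible pair with $\bs O\ne\emptyset$.

Setting $\tz=z$ turns $\Delta_{\bs O,\bs I}$ into a function of $z_{\bs O\cup\bs I}$ that vanishes when any argument is $0$. Since $\Delta(z;z)=0$, uniqueness of the expansion gives
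\begin{equation}
\label{eq:partner}
\bs O\ne\emptyset\ \text{ and }\ \Delta_{\bs O,\bs I}\ne0\quad\Longrightarrow\quad\Delta_{\emptyset,\bs O\cup\bs I}\ne0 .
\end{equation}

Second, we eliminate the variables. Let $\bs E$ be a final segment of the first order such that $\Delta$ depends neither on $z_{\bs E}$ nor on $\tz_{\bs E}$. Initially $\bs E=\emptyset$. Put $\bs R=\bs V\setminus\bs E$, and let $L$ be the last variable of $\bs R$ in the first order. We show that $L$ can be added to $\bs E$.

Let $K_{\bs R}$ and $K'_{\bs R}$ be the sums of $K$ and $K'$ over $z_{\bs E}$. Then $K'_{\bs R}=e^{\Delta}K_{\bs R}$. The function $K_{\bs R}$ is the product of the kernels of the first factorization for the variables in $\bs R$. It therefore does not depend on $\tz_L$.

For fixed $\tz$, apply the chain rule in the second order to write $K'_{\bs R}=\prod_{V\in\bs R}q_V$. Here $q_V$ is the conditional probability, under $K'$, of $z_V$ given the earlier variables of $\bs R$. Under $K'$, the joint distribution of $V$ and all its predecessors involves $\tz_U$ only for $U$ strictly before $V$. Hence
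\begin{equation}
\label{eq:q}
\text{$q_V$ depends only on $z_V$ and on $z_U,\tz_U$ with $U$ strictly before $V$ in the second order.}
\end{equation}

Suppose that $\Delta$ depends on $\tz_L$. Then so does some $q_V$. Let $M$ be the last such $V$ in the second order. Write $\partial f=f-f|_{\tz_L=0}$, which is the sum of the terms of $f$ that contain $\tz_L$. Then
\[
\partial\Delta=\partial\log q_M+\sum_{V\in\bs R\text{ before }M}\partial\log q_V .
\]
By \eqref{eq:q}, $\partial\Delta$ does not depend on $\tz_M$.

On the other hand, $\partial\Delta$ depends on $z_M$. Indeed, the sum over earlier variables does not involve $z_M$. If $\partial\log q_M$ did not depend on $z_M$, the probability vectors $q_M$ and $q_M|_{\tz_L=0}$ would be proportional for every value of the other arguments. They would then be equal, contrary to the choice of $M$.

Consequently there is a nonzero term $\Delta_{\bs O,\bs I}$ with $M\in\bs O$ and $L\in\bs I$. By \eqref{eq:partner}, a nonzero term contains both $\tz_M$ and $\tz_L$. So $\partial\Delta$ depends on $\tz_M$, a contradiction.

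Thus $\Delta$ does not depend on $\tz_L$, and by \eqref{eq:partner} it does not depend on $z_L$. By induction $\Delta$ is constant. Since $\Delta(z;z)=0$, we have $K=K'$.

Finally, let $\bs B$ be as in the statement. Each $H_i$ lies entirely inside or entirely outside $\bs B$. For fixed $\tz$, the cut law is therefore the product of a distribution on the variables assigned to $\bs B$ and a distribution on the others. Summing out the others and then setting $\tz=z$ gives the stated product.
\end{proof}

The theorem does not recover the micro-level order, which is in general not identifiable. It shows that every order that fits the data gives the same answer.

\subsection{Soundness}

\begin{theorem}[Soundness]
\label{thm:sound}
For every C-DAG and every compatible model, the factorizations used in \eqref{eq:block} exist, and \eqref{eq:block} holds for every choice of them. If Algorithm~\ref{alg} does not fail on $(\bs D,\bs C)$, it returns $Q[\bs D]$, and the effect is identifiable.
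\end{theorem}

\begin{example}
Take the cycle $1\to2\to3\to4\to5\to6\to1$ with $1\leftrightarrow4$, and let $\bs X=\{1\}$ and $\bs Y=\{4\}$. Treatment and outcome are confounded, and each is an ancestor of the other. The cell graph consists of two directed triangles that share the cell $\{1,4\}$, so it has no reversible edge. We obtain $Q[2]$, $Q[3]$ and $Q[\{1,4\}]$. Summing the last over $z_1$ gives $Q[4]$. The effect is $\sum_{z_2,z_3}Q[2]\,Q[3]\,Q[4]$.
\end{example}

It suffices to exhibit one factorization for which \eqref{eq:block} holds. Theorem~\ref{thm:cut} then gives it for all the others.

\begin{proof}
For a district $\bs S$ of $\G[\bs T]$, put $R_{\bs S,l}=Q[\bs S\cap\bs T_l]/Q[\bs S\cap\bs T_{l-1}]$. By (Q3) and telescoping,
\begin{equation}
\label{eq:ratios}
\frac{Q[\bs T_l]}{Q[\bs T_{l-1}]}=\prod_{\bs S}R_{\bs S,l},\qquad Q[\bs B]=\prod_{l}\prod_{\bs S\subseteq\bs B}R_{\bs S,l}.
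\end{equation}
Fix $l$ and an assignment outside $\bs Z_l$. Order the micro-variables of $\bs Z_l$ by a topological order of the true diagram. For $V$ in the cell $\bs S\cap\bs Z_l$, let $\bs W_V$ consist of $V$, the earlier variables of that cell, and the variables of $\bs S\cap\bs T_{l-1}$. Define
\[
p_V=Q[\bs W_V]\big/Q[\bs W_V\setminus\{V\}].
\]
The variable $V$ has no child in $\bs W_V$. By (Q1) and (Q2), $p_V$ is a positive probability kernel for $V$. It depends only on $\bs W_V$ and its parents. No variable of $\bs T_{l-1}$ has a parent in $\bs Z_l$. So every other variable of $\bs Z_l$ on which $p_V$ depends precedes $V$, and lies in the cell of $V$ or in a parent of that cell.

The product of these kernels over the cell is $R_{\bs S,l}$. By \eqref{eq:ratios}, they form a factorization of the required kind and satisfy \eqref{eq:block}. No reversible edge of the cell graph joins $\bs B$ to its complement. By Theorem~\ref{thm:cut}, every other factorization has the same product over $\bs B\cap\bs Z_l$. This proves \eqref{eq:block}.

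Each recursive call of the algorithm therefore receives the true $Q[\bs T]$. The products it returns are correct by (Q3), since no bidirected edge joins two blocks.
\end{proof}

\subsection{Completeness}

Let $k$ be the number of clusters and $m$ the number of directed edges of $\G$.

\begin{theorem}[Identification criterion]
\label{thm:main}
Under Assumption~\ref{ass:pure}, the following are equivalent.
\begin{enumerate}
\item[(i)] $P(\bs y\mid do(\bs x))$ is identifiable in $\G$.
\item[(ii)] $\G$ has no hedge for $(\bs X,\bs Y)$, and no proper causal path starts with a reversible edge.
\item[(iii)] Algorithm~\ref{alg} does not fail on $(\bs D,\bs C)$.
\end{enumerate}
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) hold for every C-DAG. All these statements remain true for any prescribed cluster sizes that are at least $3^m+3k$.
\end{theorem}

\begin{corollary}
\label{cor:main}
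In a C-DAG without bidirected edges, with arbitrary cycles and arbitrary latent confounding inside clusters, a macro effect is identifiable if and only if no proper causal path starts with a reversible edge.
\end{corollary}

\begin{example}
Let $\bs X=\{1\}$ and $\bs Y=\{2\}$. In the graph $1\to2\to3\rightleftarrows1$, we have $2\in H_2\cap F_3$ and $1\in H_3\cap F_2$. So $1\to2$ is reversible, although it is not on a 2-cycle, and the effect is not identifiable. In the graph $1\to2\to3\rightleftarrows4\rightleftarrows1$, the head sets are
\[
H_1=\{1,4\},\qquad H_2=\{2\},\qquad H_3=\{3,4\},\qquad H_4=\{1,3,4\},
\]
and the effect is identifiable.
\end{example}

The main task is to turn a reversible edge into two models with exactly the same distribution. Sending information backward through other clusters creates auxiliary variables. These are observed, so the other model must reproduce them too. We therefore construct auxiliary variables that can be generated either on the way to a target variable or after it.

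Call a positive kernel for a variable in cluster $i$ \emph{permitted} if it conditions only on variables in clusters of $F_i$. Call a conditional distribution of $\bs N$ given $\bs S$ \emph{executable} if, for some order on $\bs N$, it is a product of permitted kernels, one for each variable of $\bs N$, conditioning only on $\bs S$ and on earlier variables of $\bs N$.

\begin{lemma}[Imitation]
\label{lem:emulate}
Let $w\in H_i$. Let $\bs S$ be a finite set of binary variables in clusters of $F_i$, let $W$ be a further binary variable in cluster $w$, and let $\kappa(W\mid\bs S)$ be any positive kernel. There are a set $\bs N$ of at most $(3^m-1)/2$ new binary variables, assigned to clusters, and a conditional distribution $b(\bs N\mid\bs S,W)$ such that both
\[
b(\bs N\mid\bs S,W)\qquad\text{and}\qquad\kappa(W\mid\bs S)\,b(\bs N\mid\bs S,W)
\]
are executable, the latter as a distribution of $(W,\bs N)$ given $\bs S$.
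\end{lemma}

\begin{proof}
Number the insertions made by \eqref{eq:rule} consecutively, and give the initial memberships $i\in H_i$ the number $0$. There are at most $m$ insertions. We prove the claim for the membership numbered $r$ by induction, with $|\bs N|\le(3^r-1)/2$. If $r=0$, then $\kappa$ is permitted and we take $\bs N=\emptyset$.

Otherwise there are $u\in H_i\cap F_j$ and $w\in H_j\cap F_i$, where both head memberships have smaller numbers. Create a binary variable $U$ in cluster $u$. Choose $\varepsilon>0$ smaller than every value of $\kappa$, so that $\varepsilon<1/2$. Let $\kappa_3(W\mid U)$ copy $U$ with error probability $\varepsilon$, and put
\[
\kappa_1(U=a\mid\bs S)=\frac{\kappa(W=a\mid\bs S)-\varepsilon}{1-2\varepsilon}.
\]
This is a positive kernel, and $\sum_U\kappa_1\kappa_3=\kappa$. Hence $\kappa_2(U\mid\bs S,W)=\kappa_1\kappa_3/\kappa$ is a positive kernel too.

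We apply the induction hypothesis three times, with disjoint sets of new variables. It applies to $\kappa_1$ because $u\in H_i$. It applies to $\kappa_2$ because, in addition, $w\in F_i$. It applies to $\kappa_3$ because $w\in H_j$ and $u\in F_j$. We obtain
\[
b_1(\bs N_1\mid\bs S,U),\qquad b_2(\bs N_2\mid\bs S,W,U),\qquad b_3(\bs N_3\mid U,W),
\]
such that each $b_s$ and each $\kappa_sb_s$ is executable. Put $\bs N=\{U\}\cup\bs N_1\cup\bs N_2\cup\bs N_3$ and
\[
b=(\kappa_2b_2)\,b_1\,b_3 .
\]
Since $\kappa\kappa_2=\kappa_1\kappa_3$, we also have
\[
\kappa b=(\kappa_1b_1)\,(\kappa_3b_3)\,b_2 .
\]
In each display, every factor is executable and conditions only on variables that are given or are generated to its left. So $b$ and $\kappa b$ are executable. Finally, $|\bs N|\le1+3(3^{r-1}-1)/2=(3^r-1)/2$.
\end{proof}

We also need to know what a failure of the algorithm looks like.

\begin{lemma}
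\label{lem:fail}
In any C-DAG, if the call on $(\bs D,\bs C)$ leads to failure at $(\bs A,\bs T)$, then $\bs A$ and $\bs T$ are indivisible, $\bs A\subseteq\bs D$, $\An_{\bs T}(\bs A)=\bs T$, and $\bs T$ meets $\bs X$. Moreover, $\bs T$ lies in one block of $\An(\bs Y)$.
\end{lemma}

\begin{proof}
Indivisibility, $\bs A\subseteq\bs D$ and $\An_{\bs T}(\bs A)=\bs T$ are immediate from the algorithm.

Let $\bs T'\supseteq\bs T$. Each district of $\G[\bs T]$ lies in a district of $\G[\bs T']$, and each cell of $\bs T$ lies in a cell of $\bs T'$. The resulting map of cell graphs sends each edge to an edge or to a single node. By Lemma~\ref{lem:closure}(b), the indivisible set $\bs T$ lies in one block of $\bs T'$. Taking $\bs T'=\An(\bs Y)$ proves the last assertion.

Suppose that $\bs T\cap\bs X=\emptyset$. Every cluster of $\bs T$ reaches $\bs A\subseteq\bs D$ inside $\bs T$, so $\bs T\subseteq\bs D$. Follow the chain of calls from $(\bs D,\bs C)$ to $(\bs A,\bs T)$. The set $\bs T$ is contained in every second argument, and it meets every first argument. It is contained in the initial first argument. Whenever the first argument shrinks, it is intersected with a block of one of the two current arguments. By induction both arguments contain $\bs T$. That block meets $\bs T$, so it contains $\bs T$ by the previous paragraph. Thus every first argument contains $\bs T$. This gives $\bs A=\bs T$, in which case the algorithm does not fail.
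\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (iii)$\Rightarrow$(i) is Theorem~\ref{thm:sound}. It holds for all cluster sizes. We prove (i)$\Rightarrow$(ii) by treating the two obstructions, and then prove (ii)$\Rightarrow$(iii).

First, let $x\to d_0\to\dots\to d_\ell$ be a proper causal path whose first edge is reversible, so that $x\in H_{d_0}$. Create binary variables $W$ in cluster $x$ and $V_s$ in cluster $d_s$. Let $\nu$ be the kernel that copies a bit with error probability $1/4$. Apply Lemma~\ref{lem:emulate} with $i=d_0$, $w=x$, $\bs S=\{V_0\}$ and $\kappa=\nu$. Consider the positive distribution
\[
\tfrac12\,\nu(W\mid V_0)\;b(\bs N\mid V_0,W)\prod_{s=1}^{\ell}\nu(V_s\mid V_{s-1}).
\]
Two compatible models generate it.
\begin{itemize}
\item The first draws $W$ as a fair coin, draws $V_0$ from $\nu(\cdot\mid W)$, and then executes $b$.
\item The second draws $V_0$ as a fair coin, and then executes $\nu b$ to generate $W$ and $\bs N$.
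\end{itemize}
Both then generate $V_1,\dots,V_\ell$ along the path. Now intervene on all variables in $\bs X$. This sets $W$ and possibly some of $\bs N$, but none of the $V_s$. In the first model, $V_\ell$ equals the value assigned to $W$ with probability $\frac12+2^{-\ell-2}$. In the second, $V_\ell$ is a fair coin. Since $d_\ell\in\bs Y$, the effect is not identifiable.

Second, let $(\bs A,\bs T)$ be a hedge in $\G$. Create a variable $U_i$ in each cluster $i\in\bs T$ and a variable $V_i$ in each cluster $i\in\bs D$. Give the $U_i$ the bidirected edges of $\G[\bs T]$ and the directed forest described after Definition~\ref{def:hedge}. Give the $V_i$ a forest of shortest directed paths to $\bs Y$ in $\G[\bs D]$. Add $U_i\to V_i$ for each $i\in\bs A$. This diagram is acyclic and compatible with $\G$. In it, the sets $\{U_i:i\in\bs A\}$ and $\{U_i:i\in\bs T\}$ form a hedge for the query. By Theorem~\ref{thm:hedge}, the effect is not identifiable.

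Both constructions put at most $(3^m-1)/2+2$ variables in any cluster. Realizing every edge of $\G$ by padding adds at most $3(k-1)$ more. They can therefore be padded to any prescribed sizes that are at least $3^m+3k$.

Third, suppose that Assumption~\ref{ass:pure} holds and that the algorithm fails at $(\bs A,\bs T)$. By Lemma~\ref{lem:fail}, $\bs T$ lies in a block $\bs B$ of $\An(\bs Y)$ that meets $\bs X$.

If $\bs B$ satisfies (a), the districts and cells of $\bs T$ are single clusters, and its cell graph is a subgraph of $\G$. Since $\bs T$ is indivisible, it is connected by reversible edges of its cell graph. By Lemma~\ref{lem:closure}, it is strongly connected by these edges, and they are reversible in $\G$. Take a directed path of such edges from $\bs T\cap\bs X$ to $\bs A$. The part after its last vertex in $\bs X$ lies in $\bs D$. So there is a reversible edge from $\bs X$ into $\bs D$, and (ii) fails.

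If $\bs B$ satisfies (b), every strongly connected component of an induced subgraph of $\G[\bs B]$ is connected by bidirected edges, and is therefore a single cell. The cell graphs of $\bs A$ and $\bs T$ then have no edges. Being indivisible, each of these sets induces a single district. By Lemma~\ref{lem:fail}, $(\bs A,\bs T)$ is a hedge, and again (ii) fails.
\end{proof}

Corollary~\ref{cor:main} follows because a graph without bidirected edges satisfies Assumption~\ref{ass:pure} and has no hedge.

The assumption cannot simply be dropped from (ii)$\Rightarrow$(i). Take $1\to2\to3\to1$ with $1\leftrightarrow3$, and let $\bs X=\{1\}$ and $\bs Y=\{2\}$. There is no hedge and no reversible edge. Let $U$ be a fair latent bit and $N$ an independent bit with mean $1/4$. In one model, $V_2$ is fair, $V_3=V_2\oplus U$ and $V_1=V_3\oplus U\oplus N$. In another, $V_1$ and $V_3$ are independent and fair, and $V_2=V_1\oplus N$. The distributions agree and are positive, but the effects differ.

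\subsection{Comparison with the Do-Calculus}

A \emph{cluster-level derivation} is a finite sequence of steps that turns a query into an expression built from observational probabilities by sums, products and quotients. Each step is an identity of probability, or one of Pearl's three rules applied to sets of clusters whose d-separation condition holds in $\G$. When sizes are unspecified, no other cluster-level instance of these rules applies in all compatible diagrams \cite[Theorem~4]{FA1}. Using $\sigma$-separation, as in \cite{L2C}, allows no additional steps, since it implies d-separation.

An \emph{SC-hedge} \cite{FA1} is a hedge in the graph obtained by adding a bidirected edge between any two clusters in the same strongly connected component. Theorem~5 of \cite{FA1} states that, for unspecified sizes, an SC-hedge implies non-identifiability.

\begin{theorem}[Incompleteness of the calculus]
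\label{thm:calculus}
In every C-DAG, Algorithm~\ref{alg} succeeds on each query that has no SC-hedge. In the C-DAG $1\to2\to3\to1$, the effect $P(z_2\mid do(z_1))$ is identifiable, although it has an SC-hedge and has no cluster-level derivation.
\end{theorem}

A derivation uses only the equalities given by the rules. We exhibit distributions that satisfy all those equalities, but for which the effect is not a rational function of the observational probabilities.

\begin{proof}
An indivisible set induces a single district once the extra bidirected edges are added. By Lemma~\ref{lem:fail}, every failure therefore gives an SC-hedge.

In the three-cycle, $(\{2\},\{1,2\})$ is an SC-hedge, and Example~\ref{ex:perron} identifies the effect. It remains to exclude a derivation.

Let each $z_i$ range over $\{-1,1\}$. For $0<\lambda<1$, assign to cluster $i$ the kernel $(1+\lambda z_{i-1}z_i)/2$, with indices modulo $3$. For each nonempty intervention, let the distribution of the remaining clusters be the product of their kernels. Let the observational distribution be the normalized product of all three kernels:
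\[
P_\lambda(z)=\tfrac18\bigl(1+\rho\,(z_1z_2+z_2z_3+z_3z_1)\bigr),\qquad\rho=\frac{\lambda}{1-\lambda+\lambda^2}.
\]
These distributions are positive. They need not come from a compatible model, but they satisfy every permitted instance of the rules, as we now check.

If some cluster is intervened on both sides of an instance, the instance holds by soundness of the do-calculus in the acyclic model left by that intervention. Consider the other instances, up to rotation of the cycle.
\begin{itemize}
\item Rule 1 never applies, since all clusters are adjacent.
\item Rule 2 requires that no edge lead from the outcome to the action. So the action is $\{1\}$ and the outcome is $\{2\}$, and we must condition on $3$. The equality $P(z_2\mid do(z_1),z_3)=P(z_2\mid z_1,z_3)$ holds, because both sides are proportional to $(1+\lambda z_1z_2)(1+\lambda z_2z_3)$.
\item Rule 3 requires that no edge lead from the action to the outcome. So the action is $\{1\}$ and the outcome is $\{3\}$. Without conditioning, $1\to2\to3$ is open. When we condition on $2$, the edge $3\to1$ is not removed. The rule never applies.
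\end{itemize}

A derivation would thus express $(1+\lambda)/2$ as a rational function of $\rho$ for all $0<\lambda<1$. This would be an identity of rational functions in $\lambda$. But $\rho$ is invariant under $\lambda\mapsto1/\lambda$, and $(1+\lambda)/2$ is not.
\end{proof}

Identifiability in a cyclic C-DAG therefore cannot be equated with the existence of a derivation, as it is in the identifiability argument of \cite{L2C}.

\subsection{Computational Complexity}

\begin{theorem}[Polynomial-time decision]
\label{thm:time}
Whether Algorithm~\ref{alg} fails can be decided in time polynomial in $k$, independently of the number of micro-variables. Under Assumption~\ref{ass:pure}, this decides identifiability. When the algorithm succeeds, the effect can be evaluated with a number of arithmetic operations and comparisons polynomial in $|\bs V|$ and in the size of the table of $P$.
\end{theorem}

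\begin{proof}
A directed graph on at most $k$ nodes admits at most $k^2$ insertions by \eqref{eq:rule}. An applicable insertion can be found in $O(k^3)$ time by scanning the pairs $(i,j)$. Blocks are thus computed in $O(k^5)$ time. Each recursive call decreases $|\bs A|+|\bs T|$, so the depth is at most $2k$. Calls at the same depth have disjoint nonempty first arguments, so there are $O(k^2)$ calls. The total is $O(k^7)$.

For evaluation, the only step other than summation, multiplication and division is to find a factorization. Call a set $\bs R$ of variables good if it is empty, or if it contains a variable $V$ such that $\bs R\setminus\{V\}$ is good and the conditional distribution of $V$ given $\bs R\setminus\{V\}$ depends only on variables assigned to $F_{c(V)}$. A chain of such removals from the full set, read backward, is a factorization, and every factorization arises this way. Dynamic programming over subsets finds one. Variables with a single value may be discarded, after which the number of subsets is at most the size of the table.
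\end{proof}

The evaluation bound is exponential in the number of micro-variables, as is the table itself. The decision procedure and the check of Assumption~\ref{ass:pure} use only the cluster graph.

\section{Conclusion}

We determined how much a cycle between clusters obstructs causal identification. Ambiguity originates at cycles of length two and spreads according to rule \eqref{eq:rule}. When latent confounders act within clusters, the effect of cutting all other edges is determined by any positive observational distribution, while each reversible edge can be turned around without changing that distribution. Together with hedges, this gives a complete polynomial-time criterion whenever the treatment blocks are pure. The resulting algorithm is sound for every cluster graph, and it identifies effects that the cluster-level do-calculus cannot. Our completeness theorem does not cover treatment blocks that violate Assumption~\ref{ass:pure}, where further obstructions occur. Nor does it cover small prescribed cluster sizes or restrictions on the structure inside clusters, which may identify additional effects. It would also be useful to find estimators that, like the formula of Example~\ref{ex:perron}, avoid a search over micro-level orders.

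\section*{LLM Usage Disclosure}

This paper, including its results and proofs, was written by a large language model. The proofs have not been checked by a proof assistant.

\end{document}
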